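\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\rmH}{\mathrm{H}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kG}{k_{\mathrm{G}}}
\newcommand{\dsep}{\delta_{\mathrm{sep}}}
\newcommand{\dcon}{\delta_{\mathrm{con}}}
\allowdisplaybreaks

\begin{document}
\title{The Price of a Kernel in Statistical Classification of Continuous Sequences with Distribution Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multiple classification with distribution uncertainty, a testing sequence is drawn from a distribution within distance $\delta$ of one of $M$ training distributions. Tests based on the maximum mean discrepancy (MMD) are known to be exponentially consistent if the kernel separates the uncertainty sets. We ask how much uncertainty these tests tolerate with the \emph{best} kernel, chosen with full knowledge of the distributions. Suppose that the training distributions are $\Delta$ apart. For every integral probability metric, we construct a separating kernel whenever $\delta<\Delta/(\sqrt{M-1}+2\log M)$. For total variation, $\Delta\le1/3$ and all large $M$, we give distributions on which the fixed-length, sequential and two-phase tests fail with every kernel once $\delta>\Delta/\sqrt M$. The worst-case tolerance is thus asymptotic to $\Delta/\sqrt M$. For the Kolmogorov distance, a logarithmic second-order term is necessary for separation. Even without uncertainty, the worst-case misclassification exponent of the best kernel is of order $\Delta^2/M$. In contrast, under total variation, a distribution free test with a clipped MMD tolerates every $\delta<\Delta/2$ and has an exponent bounded below independently of $M$. We treat the cases without and with the null hypothesis.
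\end{abstract}

\section{Introduction}

In statistical classification, the hypotheses are described only through $M$ training sequences, and one must decide which of them matches a testing sequence. For finite alphabets, Gutman~\cite{gutman} found asymptotically optimal fixed-length tests, and Haghifam, Tan and Khisti~\cite{haghifam} studied sequential tests. An exact match between the testing and training distributions is rarely available. Huber~\cite{huber} showed that two known distributions can be distinguished reliably as long as their total variation neighborhoods are disjoint, and Hsu and Wang~\cite{hsu} studied binary classification from mismatched discrete training sequences.

For continuous sequences, a standard tool is the maximum mean discrepancy (MMD)~\cite{gretton}. Its known guarantees are encouraging. It attains the optimal type-II exponent in two-sample testing~\cite{szhu}, it yields robust binary tests~\cite{sun}, and minimum MMD estimators are stable under contamination~\cite{cherief}. Li \emph{et al.}~\cite{li} applied it to multiple classification with composite hypotheses. Subsequently, Zhu and Zhou~\cite{zz} modeled each hypothesis as a ball of radius $\delta$ in an arbitrary distance $d$, and analyzed fixed-length, sequential and two-phase tests, without and with a null hypothesis. These six tests are exponentially consistent if the smallest inter-cluster squared MMD, $D_1$, exceeds the largest intra-cluster squared MMD, $D_2$.

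However, the condition $D_1>D_2$, which is regarded in~\cite{zz} as necessary for reliable decisions, involves two different distances. The uncertainty sets are given by $d$, while $D_1$ and $D_2$ depend on a kernel that the designer chooses. A given kernel can of course be poorly suited to given distributions. Our question is whether a suitable kernel always exists: \emph{if the uncertainty sets are far apart in $d$, does some kernel make the MMD tests work?} We show that the answer is no, and we determine the asymptotically exact radius at which it changes.

\subsection{Main contributions}

We first consider the simple case without the null hypothesis, with training distributions at mutual distance at least $\Delta$. The uncertainty sets are disjoint whenever $\delta<\Delta/2$. Let $\delta^*$ be the largest radius that the best kernel is guaranteed to tolerate. For total variation, $\Delta\le 1/3$ and all large $M$, we prove that
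\begin{align}
\sqrt M\le\frac{\Delta}{\delta^*}\le\sqrt M+2\log M.\label{main}
\end{align}
This holds whether we require $D_1>D_2$ or only the consistency of the test. The upper bound in \eqref{main} is valid for every integral probability metric, and for separation its logarithmic term has the optimal order. We also show that the best kernel loses a factor of order $M$ in the worst-case misclassification exponent, already at $\delta=0$. A clipped version of the MMD avoids both losses. We then extend the total variation results to the general case with the null hypothesis.

The results of~\cite{li,zz} on MMD tests are achievability bounds for a given kernel, and the lower bounds of~\cite{gerber} concern binary problems in which the separation is itself measured by a given MMD. To our knowledge, limits that hold for all kernels simultaneously have not been established for this problem. Our proofs build on two earlier ideas. The achievability proof reduces kernel design to the localization of electrical flows, due to Schild, Rao and Srivastava~\cite{srs} and sharpened by Gurel-Gurevich, Nachmias and Sachdeva~\cite{ggns}. The converse starts from the classical comparison between the standard basis and a Hadamard basis. Its closest use is by Kamath \emph{et al.}~\cite[Sec.~6.2]{kamath}, who applied it to refute a flattening conjecture in private hypothesis selection.

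\subsection{Organization of the Rest of the Paper}
Section~\ref{sec:form} sets up the problem. Sections~\ref{sec:simple} and~\ref{sec:general} treat the simple and the general case. Section~\ref{sec:num} evaluates the bounds, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

\subsection*{Notation}
Logarithms are natural, $[M]:=\{1,\ldots,M\}$ and $a_+:=\max\{a,0\}$. Distributions are Borel probability measures on $\bbR$, and $\KL$ denotes relative entropy. For a finite signed measure $\xi$, we write $\xi f:=\int f\,\mathrm d\xi$ and $\|\xi\|_\TV:=\frac12|\xi|(\bbR)$.

\section{Problem Formulation}\label{sec:form}

\subsection{Simple Case}
We use the model of~\cite{zz} with an integral probability metric
\begin{align}
d(P,Q):=\sup_{f\in\calF}|(P-Q)f|,
\end{align}
where $\calF$ is any class of bounded measurable functions. Indicators of Borel sets give total variation, indicators of half-lines give the Kolmogorov distance, and bounded $1$-Lipschitz functions give the Wasserstein-$1$ distance. Let $\calS_\delta(P):=\{Q:d(P,Q)\le\delta\}$. A tuple $\bP=(P_1,\ldots,P_M)$ with $M\ge2$ is \emph{$\Delta$-separated} if $d(P_i,P_j)\ge\Delta>0$ for all $i\ne j$.

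Fix $\alpha>0$. At time $n$, one has $n$ i.i.d.\ testing samples from $Q$ and $N=\lceil\alpha n\rceil$ i.i.d.\ training samples from each $P_j$, all independent. Their empirical distributions are $\hat Q$ and $\hat P_j$. Hypothesis $\rmH_i$ states that $Q\in\calS_\delta(P_i)$. For a test $\Phi$ whose earliest stopping time is $n$, the misclassification probability and exponent are
\begin{align}
\beta_i&:=\sup_{Q\in\calS_\delta(P_i)}\Pr\{\Phi\text{ does not output }\rmH_i\},\\
E(\Phi|\bP,\delta)&:=\min_{i\in[M]}\liminf_{n\to\infty}-\frac1n\log\beta_i.
\end{align}
Normalizing by the expected stopping time instead of $n$ can only reduce the exponent, so our upper bounds also apply to that convention.

\subsection{General Case}
In the general case there is a further distribution $P_0$ with no training sequence, and $(P_0,\ldots,P_M)$ is $\Delta$-separated. The null hypothesis $\rmH_{\mathrm r}$ states that $Q\in\calS_\delta(P_0)$. We keep $P_0$ fixed. The false alarm probability is the supremum over $Q\in\calS_\delta(P_0)$ of the probability that $\rmH_{\mathrm r}$ is not output.

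\subsection{MMD Metric}
For a bounded, measurable, positive semidefinite function $k$, let $\|\xi\|_k^2:=\iint k\,\mathrm d\xi\,\mathrm d\xi$, with associated bilinear form $\langle\cdot,\cdot\rangle_k$. Then $\mathrm{MMD}(P,Q)=\|P-Q\|_k$. As in~\cite{zz}, a \emph{kernel} is such a function for which the MMD vanishes only if $P=Q$. An example is $\kG(x,y):=\exp\{-(x-y)^2/2\}$. Unless stated otherwise, the kernel may depend on $(\bP,\delta,\alpha)$ in any way, but not on $n$ or on the samples. Define
\begin{align}
D_1:=\min_{i\ne j}\inf_{Q\in\calS_\delta(P_j)}\|Q-P_i\|_k^2,\qquad
D_2:=\max_{i}\sup_{Q\in\calS_\delta(P_i)}\|Q-P_i\|_k^2.
\end{align}
In the general case, $\bar D_1$ is defined by also allowing $j=0$ in $D_1$, and $\bar D_2$ by also allowing $i=0$ in $D_2$.

The \emph{score} $T_j$ is the usual unbiased estimator of $\|Q-P_j\|_k^2$~\cite{gretton}. It differs from $\|\hat Q-\hat P_j\|_k^2$ by $O(1/n)$ uniformly in the samples, and it converges to $\|Q-P_j\|_k^2$ almost surely.

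By the \emph{MMD tests} we mean those of~\cite{zz}. In the simple case, each outputs the class with the smallest score at its stopping time $\tau$. The fixed-length test has $\tau=n$. The sequential test stops at the first time, from $n$ onward, at which the second smallest score exceeds a threshold $\lambda$. The two-phase test checks this criterion at time $n$ and otherwise stops at time $Kn$. In the general case, the tests may also output $\rmH_{\mathrm r}$, and we write $\lambda$ for the larger of their two stopping thresholds. Our converses use only the following properties.
\begin{itemize}
\item[(A)] We have $\tau\ge n$, and $\rmH_i$ is output only if $T_i$ is a smallest score at time $\tau$.
\item[(B)] If all scores at time $n$ exceed $\lambda$, then $\tau=n$.
\end{itemize}

Let $\dsep(M,\Delta)$ be the supremum of those $\delta$ for which every $\Delta$-separated $M$-tuple admits a kernel with $D_1>D_2$. Define $\dcon(M,\Delta)$ in the same way, requiring only that $\max_i\beta_i\to0$ for the fixed-length test. By~\cite[Theorem~1]{zz}, $\dsep\le\dcon$.

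\section{Main results for the simple case}\label{sec:simple}

\subsection{Achievability}

\subsubsection{Kernel Design and Asymptotic Intuition}
For each pair $e=(i,j)$ with $i<j$, choose $f_e\in\calF$ that nearly attains $d(P_i,P_j)$. For total variation, these are the indicators of the Scheff\'e sets used in minimum distance estimation~\cite{yatracos}. Our kernel is
\begin{align}
k=k_0+\varepsilon\kG,\qquad k_0(x,y):=\sum_e w_ef_e(x)f_e(y),\label{kernel}
\end{align}
where the probability vector $w$ solves a finite matrix game and $\varepsilon>0$ is small.

An opponent in this game places weights on pairs of classes, which we view as conductances of a network on $[M]$. Sending a unit current from $i$ to $j$ expresses $P_i-P_j$ as a linear combination of the differences weighted by the opponent. The MMD is then charged the square root of the energy of the current, and the uncertainty is charged its length. On average, these are at most $\sqrt{M-1}$ and $2\log M$.

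\subsubsection{Theoretical Results and Discussions}
Define
\begin{align}
\Gamma_M:=\sqrt{M-1}+2\log M.
\end{align}

\begin{theorem}\label{thm:ach}
For any integral probability metric $d$, any $\Delta$-separated tuple $\bP$ and any $0\le\delta<\Delta/\Gamma_M$,
\begin{enumerate}
\item there is a kernel of the form \eqref{kernel} with $D_1>D_2$;
\item if $d$ is total variation, the fixed-length test $\Phi_k$ with kernel $k$ satisfies
\begin{align}
\sup_kE(\Phi_k|\bP,\delta)\ge\frac{2\alpha}{1+\alpha}\Big(\frac{\Delta}{\Gamma_M}-\delta\Big)^2.\label{achexp}
\end{align}
\end{enumerate}
\end{theorem}
The proof is given in Appendix~\ref{app:ach}. With the kernel of Claim 1) and $D_2<\lambda<D_1$, all three MMD tests are exponentially consistent by~\cite[Theorems~1--3]{zz}.

The order $\sqrt M$ is suggested by Banach space theory. The classical bound on the $2$-summing norm of a finite-dimensional space~\cite{tj} gives a linear contraction into a Hilbert space that keeps the $P_i$ at distance at least $\Delta/\sqrt{M-1}$. The triangle inequality then allows $\delta<\Delta/(2\sqrt{M-1})$. For large $M$, Theorem~\ref{thm:ach} removes this factor of two, and we show next that the resulting constant is optimal.

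\subsection{Converse}

\subsubsection{Construction and Asymptotic Intuition}
Take $r$ signed measures $\nu_a$ with disjoint supports and unit total variation, and rotate them by a normalized Hadamard matrix to obtain $\eta_1,\ldots,\eta_r$. Each $\eta_a$ has total variation $\sqrt r$. The rotation preserves the sum of squared MMD norms, so every kernel has an index $a$ with $\|\eta_a\|_k\le\|\nu_a\|_k$. Suppose that two classes are $C$ and $C+t(\nu_a+\eta_a)$. Then $C+t\nu_a$ is $\sqrt r$ times closer to the first class in total variation, but it is at least as close to the second in MMD. We fit all $r$ such pairs into about $r+\sqrt r$ separated distributions, with $\Delta$ independent of $r$.

\subsubsection{Theoretical Results and Discussions}
\begin{theorem}\label{thm:conv}
Let $d$ be total variation and $\Delta\le1/3$. Let $r$ be the order of a Hadamard matrix, with $r+\lceil\sqrt r\rceil\le M$. There is a $\Delta$-separated tuple $\bP$ with piecewise constant densities such that, for every $\delta>\Delta/(1+\sqrt r)$, every kernel and every MMD test with any thresholds,
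\begin{align}
\lim_{n\to\infty}\max_{i\in[M]}\beta_i=1.
\end{align}
For all sufficiently large $M$, one can choose $r$ with $1+\sqrt r\ge\sqrt M$, and hence
\begin{align}
\sqrt M\le\frac{\Delta}{\dcon(M,\Delta)}\le\frac{\Delta}{\dsep(M,\Delta)}\le\Gamma_M.\label{sandwich}
\end{align}
\end{theorem}
The proof is given in Appendix~\ref{app:conv}. Theorem~\ref{thm:conv} is a strong converse, and a single tuple defeats all kernels. It also shows that a finer analysis of the MMD tests cannot enlarge their worst-case tolerance to first order beyond what $D_1>D_2$ certifies.

The next result shows that the logarithm in Theorem~\ref{thm:ach} cannot be removed.

\begin{theorem}\label{thm:ks}
Let $d$ be the Kolmogorov distance. For all sufficiently large $M$ and all $\Delta\le1/(2M^2)$,
\begin{align}
\sqrt M+\frac{\log M}{28}\le\frac{\Delta}{\dsep(M,\Delta)}\le\sqrt M+2\log M.
\end{align}
\end{theorem}
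The proof, in Appendix~\ref{app:ks}, places the classes on a graph with large girth. Thus, the largest value of $\Delta/\dsep$ over all integral probability metrics and all $\Delta$ is $\sqrt M+\Theta(\log M)$.

We finally show that there is a loss even when the distributions match perfectly.

\begin{theorem}\label{thm:exp}
Let $d$ be total variation, and fix $\Delta\le1/3$ and $\alpha$. For each large $M$, there is a $\Delta$-separated tuple $\bP$ such that, for every kernel,
\begin{enumerate}
\item the fixed-length test satisfies
\begin{align}
E(\Phi|\bP,0)\le(1+o(1))\,\frac{8\alpha}{1+2\alpha}\cdot\frac{\Delta^2}{(1-2\Delta)M};\label{convexp}
\end{align}
\item the sequential and two-phase tests with any $\lambda<D_1$ satisfy
\begin{align}
E(\Phi|\bP,0)\le(1+o(1))\,\frac{16\alpha\Delta^2}{(1-2\Delta)M}.\label{convseq}
\end{align}
\end{enumerate}
The $o(1)$ terms vanish as $M\to\infty$ and do not depend on the kernel or the test parameters.
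\end{theorem}
The proof is given in Appendix~\ref{app:exp}. At $\delta=0$, the bounds \eqref{achexp} and \eqref{convexp} differ asymptotically by a factor of at most $4/(1-2\Delta)$. Hence, the worst-case fixed-length exponent of the best kernel is of order $\min\{1,\alpha\}\Delta^2/M$. The condition $\lambda<D_1$ is the one under which~\cite{zz} keeps the expected stopping time close to $n$. Thus, for fixed $\alpha$, neither adaptive design recovers the factor $M$.

\subsection{Clipped MMD Test}

\subsubsection{Test Design and Asymptotic Intuition}
To confirm that these losses are not inherent in the classification problem, we give a benchmark. Let $\calH$ be the reproducing kernel Hilbert space of $\kG$, and define
\begin{align}
\calG_n:=\big\{f\in\calH:\|f\|_\calH\le n^{1/4},\ \|f\|_\infty\le\tfrac12\big\},\qquad
S_j:=\sup_{f\in\calG_n}(\hat Q-\hat P_j)f.
\end{align}
The clipped test stops at time $n$ and outputs a class that minimizes $S_j$. It does not use $\bP$, $\Delta$ or $\delta$. The norm constraint makes the sampling error vanish, and the amplitude constraint makes $S_j$ converge to $\|Q-P_j\|_\TV$. Combining such constraints is a known device; see~\cite{birrell} and the trimmed kernel witnesses of~\cite{inouzhe}.

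\subsubsection{Theoretical Results and Discussions}
\begin{theorem}\label{thm:clip}
Let $d$ be total variation. For any $\Delta$-separated tuple $\bP$ and any $\delta<\Delta/2$, the clipped test satisfies
\begin{align}
E(\Phi|\bP,\delta)\ge\frac{\alpha}{1+2\alpha}(\Delta-2\delta)^2.
\end{align}
\end{theorem}
The proof is given in Appendix~\ref{app:clip}. The radius $\Delta/2$ is optimal, since two balls of this radius whose centers are $\Delta$ apart share their midpoint. By Theorems~\ref{thm:conv} and~\ref{thm:clip}, exponentially consistent classification can be possible although no kernel satisfies $D_1>D_2$. On the tuple of Theorem~\ref{thm:exp}, the exponent of the clipped test is at least $(1-2\Delta-o(1))M/8$ times that of every fixed-length MMD test.

Appendix~\ref{app:clip} also shows that, for total variation, the function $k_0$ in \eqref{kernel} can be learned from the training sequences without reducing the radius $\Delta/\Gamma_M$.

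\section{Main results for the general case}\label{sec:general}

\subsection{Test Design and Asymptotic Intuition}
For kernel design, we treat $P_0$ as one more class. For the benchmark, we modify the clipped test to output $\rmH_{\mathrm r}$ if $\min_jS_j\ge\Delta/2$. This threshold lies between the limiting score of a matching class, which is at most $\delta$, and that of any other class, which is at least $\Delta-\delta$.

\subsection{Theoretical Results and Discussions}
\begin{theorem}\label{thm:gen}
In the general case, the following claims hold.
\begin{enumerate}
\item For any integral probability metric, if $\delta<\Delta/\Gamma_{M+1}$, some kernel depending on $(P_0,\ldots,P_M)$ satisfies $\bar D_1>\bar D_2$.
\item The strong converse of Theorem~\ref{thm:conv} and the bounds of Theorem~\ref{thm:exp} hold for the three MMD tests of the general case, with a suitable $P_0$.
\item For total variation and $\delta<\Delta/2$, the modified clipped test has misclassification and false alarm exponents at least $\frac{\alpha}{2(1+\alpha)}(\Delta-2\delta)^2$.
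\end{enumerate}
\end{theorem}
The proof is given in Appendix~\ref{app:gen}. For total variation and $\Delta\le1/3$, the tolerance of the best kernel is again asymptotic to $\Delta/\sqrt M$. The null hypothesis reduces the exponent bounds in~\cite{zz}, but it carries no first-order penalty in the worst-case tolerance.

\section{Numerical Results}\label{sec:num}
The table below evaluates Theorems~\ref{thm:ach} and~\ref{thm:conv} for total variation and $\Delta\le 1/3$. We take $M=r+\sqrt r$ with $r$ a power of four, so that Sylvester's Hadamard matrices apply. The corresponding ratio for the clipped test is $2$ for every $M$.
\begin{center}
\begin{tabular}{l|cccc}
$M$&272&1056&4160&65792\\\hline
Lower bound on $\Delta/\dcon$&17&33&65&257\\
Upper bound on $\Delta/\dsep$&27.7&46.5&81.2&278.7
\end{tabular}
\end{center}
For example, there are $272$ distributions at mutual distance at least $1/3$ on which every kernel fails at $\delta=0.02$, while the clipped test succeeds for all $\delta<1/6$.

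\section{Conclusion}\label{sec:conc}
We determined the worst-case limits of MMD classification with an optimally chosen kernel. Under total variation, the tolerated radius is asymptotic to $\Delta/\sqrt M$ rather than $\Delta/2$, and the exponent loses a factor of order $M$. Over all integral probability metrics, the ratio $\Delta/\delta$ needed for separation is $\sqrt M+\Theta(\log M)$.

Some questions remain. Firstly, for total variation, we only know that the second-order term in \eqref{sandwich} lies between $0$ and $2\log M$, and our converses require $\Delta\le1/3$. Secondly, the leading constant of the exponent is not determined. Finally, our converses do not cover kernels that vary with the sample size or are fitted to the samples being compared.

\appendix
\subsection{Proof of Theorem \ref{thm:ach}}\label{app:ach}
Indices $e,e'$ range over pairs $(i,j)$ with $i<j$. For $e=(i,j)$, let $\xi_e:=P_i-P_j$, and let $b_e\in\bbR^M$ have entry $1$ at $i$, entry $-1$ at $j$ and zeros elsewhere. The following lemma is a case of the localization bound of~\cite{ggns}, which improves on~\cite{srs}. The heat kernel method is due to these works, and we include the argument for completeness.

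\begin{lemma}\label{lem:loc}
Let $c_e>0$ with $\sum_ec_e=1$, and let $L^+$ be the pseudoinverse of $L:=\sum_ec_eb_eb_e^\top$. Then
\begin{align}
\sum_{e,e'}c_ec_{e'}|b_e^\top L^+b_{e'}|\le2\log M.\label{loc}
\end{align}
\end{lemma}
\begin{proof}
Let $\pi_i:=\frac12\sum_{e\ni i}c_e$, which is a probability vector. Put $\Pi:=\mathrm{diag}(\pi)$ and $F_u:=\exp\{-u\Pi^{-1}L\}\Pi^{-1}$. The matrix $-\Pi^{-1}L$ generates an irreducible Markov chain that is reversible with respect to $\pi$. Hence, $F_u$ is symmetric, has positive entries for $u>0$, and converges exponentially fast to the all-ones matrix. Its $v$-th column $h_u^v$ satisfies $\sum_i\pi_ih_u^v(i)=1$.

Since $LF_u=-\Pi\,\mathrm dF_u/\mathrm du$, we have $L\int_0^\infty F_ub_{e'}\,\mathrm du=b_{e'}$. Using $F_{2u}=F_u\Pi F_u$, we obtain
\begin{align}
b_e^\top L^+b_{e'}=\int_0^\infty b_e^\top F_ub_{e'}\,\mathrm du
=2\sum_v\pi_v\int_0^\infty(b_e^\top h_u^v)(b_{e'}^\top h_u^v)\,\mathrm du.
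\end{align}
The left side of \eqref{loc} is therefore at most $2\sum_v\pi_v\int_0^\infty(\sum_ec_e|b_e^\top h_u^v|)^2\,\mathrm du$.

For $x,y>0$, we have $(x-y)^2\le\frac{x+y}2(x-y)(\log x-\log y)$. With $h=h_u^v$, the Cauchy--Schwarz inequality gives
\begin{align}
\Big(\sum_ec_e|b_e^\top h|\Big)^2
\le\Big(\sum_i\pi_ih(i)\Big)\,(\log h)^\top Lh
=-\frac{\mathrm d}{\mathrm du}\sum_i\pi_ih(i)\log h(i).
\end{align}
The last sum equals $\log(1/\pi_v)$ at $u=0$ and tends to zero as $u\to\infty$. The total is thus at most $2\sum_v\pi_v\log(1/\pi_v)\le2\log M$.
\end{proof}

\begin{lemma}\label{lem:game}
Suppose that bounded functions $f_e$ satisfy $|\xi_ef_e|\ge\Delta'>0$ for all $e$, and let $\rho:=\Delta'/\Gamma_M$. For a signed measure $z$, put $|z|_*:=\max_e|zf_e|$. There is a probability vector $w$ such that $k_0$ in \eqref{kernel} satisfies
\begin{align}
\|z\|_{k_0}&\le|z|_*&&\text{for all }z,\label{up}\\
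\|P_i-P_j+z\|_{k_0}&\ge\rho&&\text{for all }i\ne j\text{ and }|z|_*\le\rho.\label{low}
\end{align}
\end{lemma}
\begin{proof}
Since $\|z\|_{k_0}^2=\sum_ew_e(zf_e)^2$, every $w$ satisfies \eqref{up}. Define
\begin{align}
A(e',e):=\big(|\xi_ef_{e'}|-\rho\big)_+^2.
\end{align}
For \eqref{low}, it suffices that $\sum_{e'}w_{e'}A(e',e)\ge\rho^2$ for all $e$. By the minimax theorem, such a $w$ exists if every probability vector $c$ satisfies
\begin{align}
\sigma^2:=\max_{e'}\sum_ec_eA(e',e)\ge\rho^2.
\end{align}
By continuity, we may assume that all $c_e$ are positive.

Fix $e'$ and let $\theta_e:=c_eb_e^\top L^+b_{e'}$. Then $\sum_e\theta_eb_e=b_{e'}$, so $\sum_e\theta_e\xi_e=\xi_{e'}$. Also, $\sum_e\theta_e^2/c_e=b_{e'}^\top L^+b_{e'}$. It follows that
\begin{align}
\Delta'\le|\xi_{e'}f_{e'}|
&\le\sum_e|\theta_e|\big(\rho+\sqrt{A(e',e)}\big)\\
&\le\rho\sum_ec_e|b_e^\top L^+b_{e'}|+\sigma\sqrt{b_{e'}^\top L^+b_{e'}},\label{flow}
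\end{align}
where \eqref{flow} uses the Cauchy--Schwarz inequality. Now average over $e'$ with weights $c_{e'}$. Since $\sum_{e'}c_{e'}b_{e'}^\top L^+b_{e'}=\mathrm{tr}(L^+L)=M-1$, Lemma~\ref{lem:loc} and Jensen's inequality yield
\begin{align}
\rho\Gamma_M=\Delta'\le2\rho\log M+\sigma\sqrt{M-1}.
\end{align}
Hence, $\sigma\ge\rho$.
\end{proof}

To prove Claim 1), choose $\Delta'<\Delta$ with $\rho=\Delta'/\Gamma_M>\delta$, and choose $f_e\in\calF$ with $|\xi_ef_e|\ge\Delta'$. Every $Q\in\calS_\delta(P_j)$ satisfies $|Q-P_j|_*\le\delta$. The squared Gaussian MMD is at most $2$, so Lemma~\ref{lem:game} gives $D_1\ge\rho^2$ and $D_2\le\delta^2+2\varepsilon$. Thus, $D_1>D_2$ for small $\varepsilon>0$. The Gaussian term ensures that $k$ is a kernel in our sense.

To prove Claim 2), take indicators $f_e$ that attain the total variation distances, so that $\rho=\Delta/\Gamma_M$. Fix $0<s<\rho-\delta$ and $\varepsilon>0$ with $(\delta+s)^2+2\varepsilon<\rho^2$. By Hoeffding's inequality, the event
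\begin{align}
|(\hat Q-Q)-(\hat P_j-P_j)|_*\le s\quad\text{for all }j\in[M]
\end{align}
fails with probability at most $M^3\exp\{-2s^2/(1/n+1/N)\}$. On this event and under $\rmH_i$, we have $\hat Q-\hat P_j=P_i-P_j+z_j$ with $|z_j|_*\le\delta+s$. By \eqref{up} and \eqref{low},
\begin{align}
T_i\le(\delta+s)^2+2\varepsilon+O(1/n),\qquad T_j\ge\rho^2-O(1/n)\quad(j\ne i).
\end{align}
The decision is then correct for large $n$, so the exponent is at least $2\alpha s^2/(1+\alpha)$. Letting $s\uparrow\rho-\delta$ gives \eqref{achexp}.

\subsection{Proof of Theorem \ref{thm:conv}}\label{app:conv}
Let $U_a^+$ and $U_a^-$ be uniform on $I_a^+:=[2a-2,2a-1)$ and $I_a^-:=[2a-1,2a)$, and let $\nu_a:=U_a^+-U_a^-$. Note that $\|\sum_av_a\nu_a\|_\TV=\sum_a|v_a|$.

\emph{Construction.} Let $H$ be a Hadamard matrix of order $r$, i.e., a $\pm1$ matrix with $HH^\top=rI$. By negating rows, assume that $H_{aa}=1$ for all $a$. Define
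\begin{gather}
t:=\frac{\Delta}{1+\sqrt r},\qquad \eta_a:=\frac1{\sqrt r}\sum_{b=1}^rH_{ab}\nu_b,\qquad x_a:=t(\nu_a+\eta_a),\\
B:=\frac t{\sqrt r}\sum_{b=1}^r(U_b^++U_b^-),\qquad m:=1-2t\sqrt r.
\end{gather}
The measure $B$ has mass $1-m$, and $m>1-2\Delta\ge\Delta$.

Partition $[r]$ into groups. For each group $g$, let $R_g$ be a mixture of $\{U_a^\pm:a\in g\}$ such that
\begin{align}
mR_g(I_a^-)>t\quad\text{for all }a\in g.\label{room}
\end{align}
The \emph{family} of $g$ consists of $C_g:=B+mR_g$ and of $C_g+x_a$ for $a\in g$. These are distributions, because $B+t\eta_a\ge0$ and $mR_g+t\nu_a\ge0$.

For the present theorem, use at most $\lceil\sqrt r\rceil$ groups, each of size at most $\lceil\sqrt r\rceil$, and let $R_g:=|g|^{-1}\sum_{a\in g}U_a^-$. Condition \eqref{room} holds because $m/|g|>\Delta/(1+\sqrt r)$. The families contain at most $r+\lceil\sqrt r\rceil\le M$ distributions. Complete them to an $M$-tuple with uniform distributions on further disjoint intervals, each of which is at distance one from all other classes.

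\emph{Separation.} Since $H_{aa}=1$, we have $\|x_a\|_\TV=t(1+\sqrt r)=\Delta$. For $a\ne b$, rows $a$ and $b$ of $H$ differ in $r/2$ positions, so $\|\eta_a-\eta_b\|_\TV=\sqrt r$. In $\eta_a-\eta_b$, the coefficient of $\nu_a$ is nonnegative and that of $\nu_b$ is nonpositive. Hence, $\|x_a-x_b\|_\TV=t(2+\sqrt r)>\Delta$, and each family is $\Delta$-separated.

Next, let $J_g:=\bigcup_{a\in g}(I_a^+\cup I_a^-)$. We have $\nu_b(J_g)=0$ for every $b$. Members of the family of $g$ therefore give $J_g$ mass $B(J_g)+m$, while members of other families give it mass $B(J_g)$. Different families are thus at distance at least $m\ge\Delta$.

\emph{Failure of every kernel.} Fix a kernel $k$. Since $H/\sqrt r$ is orthogonal, $\sum_a\|\eta_a\|_k^2=\sum_a\|\nu_a\|_k^2$. Choose $a$ with $\|\eta_a\|_k\le\|\nu_a\|_k$. As $x_a$ is a difference of distinct distributions,
\begin{align}
0<\|x_a\|_k\le2t\|\nu_a\|_k.\label{small}
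\end{align}
The inequality $\|x_a-t\nu_a\|_k\le\|t\nu_a\|_k$ is equivalent to $2t\langle x_a,\nu_a\rangle_k\ge\|x_a\|_k^2$. Hence, for every $s>t$,
\begin{align}
\|s\nu_a-x_a\|_k^2-\|s\nu_a\|_k^2\le(1-s/t)\|x_a\|_k^2<0.\label{flip}
\end{align}
Let $g$ contain $a$, and choose $s$ with $t<s\le\min\{\delta,m/|g|\}$. Then $Q:=C_g+s\nu_a$ is a distribution in $\calS_\delta(C_g)$. By \eqref{flip}, it is strictly closer in MMD to $C_g+x_a$ than to $C_g$. Almost surely, the score of the true class is therefore not smallest from some time onward. By (A), the probability of a correct decision tends to zero.

\emph{Choice of $r$.} We use the following consequence of Craigen's theorem~\cite{craigen}: there is an absolute constant $\kappa\ge1$ such that, for every odd $q$, a Hadamard matrix of order $2^\ell q$ exists for some $\ell$ with $2^\ell\le\kappa q^{2/3}$.

Given a large real $y$, let $p$ be the least power of two with $p\ge\kappa y^{2/5}$. The odd part $q$ of $\lfloor y/p\rfloor$ is at most $y^{3/5}$, so $2^\ell\le p$. Since twice a Hadamard order is a Hadamard order, so is $p\lfloor y/p\rfloor$. Thus,
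\begin{align}
[\,y-2\kappa y^{2/5},\,y\,]\ \text{contains a Hadamard order}.\label{gap}
\end{align}
Take $y=M-\sqrt M-1$. For large $M$, the resulting $r$ satisfies $r+\lceil\sqrt r\rceil\le M$ and $r\ge(\sqrt M-1)^2$. Together with Theorem~\ref{thm:ach}, this proves \eqref{sandwich}.

\subsection{Proof of Theorem \ref{thm:ks}}\label{app:ks}
The upper bound follows from Theorem~\ref{thm:ach}. For the lower bound, let
\begin{align}
q:=\Big\lfloor\frac{\sqrt M\log M}{14}\Big\rfloor,\qquad W:=M+q,\qquad\Lambda:=1+\sqrt W.
\end{align}
Then $\Lambda=\sqrt M+\frac1{28}\log M+1+o(1)$. It suffices to find a $\Delta$-separated tuple for which $D_1\le D_2$ at radius $t:=\Delta/\Lambda$ for every kernel, since $D_1$ is nonincreasing and $D_2$ is nondecreasing in the radius.

\emph{A graph with large girth.} We first use the standard greedy construction of a graph with $q$ vertices, $2q$ edges and girth at least $\gamma:=\lfloor\log_5q\rfloor$. Add edges while keeping all degrees at most five. As long as there are fewer than $2q$ edges, more than $q/5$ vertices have degree at most four. A ball of radius $\gamma-2$ has fewer than $5^{\gamma-1}\le q/5$ vertices. Two of these vertices are therefore at distance at least $\gamma-1$ and can be joined.

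Replace the edges by paths, each of length at least $\lfloor M/(2q)\rfloor$, with total length $W$. The resulting graph $G$ has $M$ vertices and $W$ edges. For large $M$, its girth is at least
\begin{align}
\gamma\Big\lfloor\frac M{2q}\Big\rfloor=\Big(\frac{14}{4\log5}+o(1)\Big)\sqrt M>2\Lambda.
\end{align}

\emph{The distributions.} Number the vertex pairs by $a\in[J]$, where $J:=\binom M2$. The $a$-th pair $(u,v)$ is joined by at most one simple path of length less than $\Lambda$. Hence, there is an edge $e(a)$ whose deletion leaves $u$ and $v$ at distance at least $\Lambda$. Define
\begin{align}
\varphi_a(i):=\min\{\Lambda,\mathrm{dist}_{G-e(a)}(i,u)\},\qquad
P_i:=U+t\sum_{a=1}^J\varphi_a(i)\nu_a,
\end{align}
where $U$ is uniform on $[0,2J)$. Write $\nu(z):=\sum_az_a\nu_a$ for $z\in\bbR^J$. The Kolmogorov norm of $\nu(z)$ is $\|z\|_\infty$. Since $\varphi_a(v)-\varphi_a(u)=\Lambda$, the tuple is $\Delta$-separated. Moreover, $t\Lambda+t\le2\Delta\le1/(2J)$. Thus, $P_i+t\nu(z)$ is a distribution in $\calS_t(P_i)$ whenever $\|z\|_\infty\le1$.

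\emph{Failure of every kernel.} Consider an edge $e=(i,j)$ of $G$. The difference $|\varphi_a(i)-\varphi_a(j)|$ is at most $1$ if $e(a)\ne e$, and at most $1+\sqrt W$ otherwise. We can therefore write
\begin{align}
\varphi(i)-\varphi(j)=z^e+y^e,\qquad\|z^e\|_\infty\le1,\quad\|y^e\|_\infty\le\sqrt W,
\end{align}
where $y^e$ is supported on $\{a:e(a)=e\}$. Comparing $P_j+t\nu(z^e)\in\calS_t(P_j)$ with $P_i$ gives $D_1\le t^2\|\nu(y^e)\|_k^2$ for every edge $e$.

The vectors $y^e$ have disjoint supports. For independent uniform signs $\epsilon_e$, the vector $Z:=W^{-1/2}\sum_e\epsilon_ey^e$ thus satisfies $\|Z\|_\infty\le1$. Hence,
\begin{align}
D_2\ge t^2\,\bbE\|\nu(Z)\|_k^2=\frac{t^2}W\sum_e\|\nu(y^e)\|_k^2\ge D_1.
\end{align}

\subsection{Proof of Theorem \ref{thm:exp}}\label{app:exp}
By \eqref{gap}, there is a Hadamard order $r\le M/2$ with $r=(1+o(1))M/2$. Use the construction of Appendix~\ref{app:conv} with singleton groups and $R_{\{a\}}:=\frac12(U_a^++U_a^-)$. Then
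\begin{align}
t^2=(1+o(1))\frac{2\Delta^2}M,\qquad m=1-2\Delta+o(1),\label{tm}
\end{align}
and \eqref{room} holds for large $M$. Complete the $2r$ distributions to a $\Delta$-separated $M$-tuple as before.

Given a kernel, choose $a$ satisfying \eqref{small} and \eqref{flip}. Put $C:=C_{\{a\}}$ and $C':=C+x_a$, and let the testing distribution be $Q=C$. Both $C$ and $C'$ have constant density $m/2+O(t)$ on each of $I_a^+$ and $I_a^-$, where $m\ge1/3$. A Taylor expansion gives
\begin{align}
\KL(P+u\nu_a\|P)=(1+O(t))\frac{2u^2}m\qquad\text{for }P\in\{C,C'\},\ |u|\le3t,\label{kl}
\end{align}
with an absolute implied constant.

We use a standard change of measure. Let $\mu_n$ be the true law of all samples at time $n$, and let $\tilde\mu_n$ be another law. By data processing, any event $\mathcal A_n$ satisfies
\begin{align}
-\tilde\mu_n(\mathcal A_n)\log\mu_n(\mathcal A_n)\le\KL(\tilde\mu_n\|\mu_n)+\log2.
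\end{align}
If $\mathcal A_n$ forces an error and $\tilde\mu_n(\mathcal A_n)\to1$, the exponent is thus at most $\lim_n\frac1n\KL(\tilde\mu_n\|\mu_n)$.

For Claim 1), fix $t<s\le3t$, and put $u:=2\alpha s/(1+2\alpha)$ and $v:=s-u$. Under $\tilde\mu_n$, draw the testing sequence from $C+u\nu_a$, and the training sequences of the two classes from $C-v\nu_a$ and $C'-v\nu_a$. Leave the other sequences unchanged. The two scores converge to $\|s\nu_a\|_k^2$ and $\|s\nu_a-x_a\|_k^2$. By \eqref{flip} and (A), the test errs with probability tending to one. By \eqref{kl}, the exponent is at most
\begin{align}
(1+O(t))\frac2m(u^2+2\alpha v^2)=(1+O(t))\frac{4\alpha s^2}{(1+2\alpha)m}.
\end{align}
Letting $s\downarrow t$ and using \eqref{tm} gives \eqref{convexp}.

For Claim 2), fix $2t<s\le3t$ and change only the training distribution of the true class, to $C-s\nu_a$. Its score converges to $s^2\|\nu_a\|_k^2$, which exceeds $\|x_a\|_k^2\ge D_1$ by \eqref{small}. The score of $C'$ converges to $\|x_a\|_k^2$, and all other scores have limits at least $D_1$. With probability tending to one, all scores at time $n$ exceed $\lambda$ and the true score is not smallest. By (A) and (B), this event forces an error. The exponent is at most $(1+O(t))2\alpha s^2/m$. Letting $s\downarrow2t$ gives \eqref{convseq}.

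\subsection{Proof of Theorem \ref{thm:clip}}\label{app:clip}
Define the seminorm $[\xi]_n:=\sup_{f\in\calG_n}\xi f$. It satisfies $[\xi]_n\le\|\xi\|_\TV$ and $[\xi]_n\le n^{1/4}\|\xi\|_{\kG}$. Moreover, $[\xi]_n\to\|\xi\|_\TV$ for each fixed $\xi$. Indeed, $\|\xi\|_\TV$ is the supremum of $\xi f$ over $f\in C_0(\bbR)$ with $\|f\|_\infty<1/2$, and $\calH$ is uniformly dense in $C_0(\bbR)$~\cite{sfl}.

Since $\bbE\|\hat Q-Q\|_{\kG}^2\le1/n$, and similarly for $\hat P_j$,
\begin{align}
\big|\bbE S_j-[Q-P_j]_n\big|\le n^{1/4}(n^{-1/2}+N^{-1/2})\to0.
\end{align}
For $Q\in\calS_\delta(P_i)$, we have $[Q-P_i]_n\le\delta$ and $[Q-P_j]_n\ge[P_i-P_j]_n-\delta$. Hence, uniformly over such $Q$,
\begin{align}
\bbE S_i\le\delta+o(1),\qquad\bbE S_j\ge\Delta-\delta-o(1)\quad(j\ne i).\label{means}
\end{align}
Replacing a testing sample changes $S_j$ by at most $1/n$, and replacing a sample of the $j$-th training sequence changes it by at most $1/N$. McDiarmid's inequality~\cite{mcdiarmid} gives
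\begin{align}
\Pr\{S_i\ge S_j\}\le\exp\Big\{-\frac{2(\Delta-2\delta-o(1))^2}{4/n+2/N}\Big\}.
\end{align}
A union bound over $j\ne i$ proves the theorem.

We now justify the remark on learning $k_0$. For each $e=(i,j)$, choose $f_e$ from a countable dense subset of $\calG_n$ so that it attains $[\hat P_i-\hat P_j]_n$ to within $1/n$. Apply Lemma~\ref{lem:game} to $(\hat P_1,\ldots,\hat P_M)$ with $\Delta'=\hat\Delta:=\min_e|(\hat P_i-\hat P_j)f_e|$. Since $|\hat Q-\hat P_i|_*\le S_i$, the index $i$ uniquely minimizes $\|\hat Q-\hat P_j\|_{k_0}$ whenever $S_i<\hat\Delta/\Gamma_M$. The argument above shows that, for each $s>0$, both $S_i\le\delta+s$ and $\hat\Delta\ge\Delta-s$ hold under $\rmH_i$ except with exponentially small probability. This rule is therefore exponentially consistent for every $\delta<\Delta/\Gamma_M$.

\subsection{Proof of Theorem \ref{thm:gen}}\label{app:gen}
Claim 1) follows from Theorem~\ref{thm:ach} applied to $(P_0,\ldots,P_M)$.

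For Claim 2), let $P_0$ be uniform on an interval disjoint from the supports of the other classes. The arguments in Appendices~\ref{app:conv} and~\ref{app:exp} use only (A), (B) and, for the fixed-length test, $\tau=n$. They therefore apply unchanged.

For Claim 3), note that the second bound in \eqref{means} also holds for $i=0$. Under any hypothesis, an error requires some $S_j$ to deviate from its mean by at least $\Delta/2-\delta-o(1)$. By McDiarmid's inequality, this has probability at most
\begin{align}
2M\exp\Big\{-\frac{2(\Delta/2-\delta-o(1))^2}{1/n+1/N}\Big\},
\end{align}
which gives the stated exponent.

\end{document}
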